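# On the Size of Domain-Invariant Representations for Transfer Learning with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Phung et al. (2021) distinguish general from compressed domain-invariant representations. They argue that the compressed kind makes the latent space less diverse and the classifier easier to learn, and they support this with a generalization bound for one fixed classifier. We show that this bound cannot be extended to trained classifiers, and we determine how much alignment can enlarge a representation.

With $C$ classes and deterministic labels, a general representation for domain generalization needs only $C$ latent values. In the worst case over domains and bounded losses, a compressed representation of $K\le C$ sources needs
$$C\cdot\Theta(1/\epsilon)^{(K-1)/2}$$
values to come within $\epsilon$ of the best compressed loss. The constants are absolute, so the growth is exponential in $K$ even at fixed accuracy. The lower bound survives approximate alignment, and it forces an unrestricted classifier to overfit until the sample size is equally large. The matching upper bound keeps the alignment exact and does not depend on the input space. We also find the sharp sizes for both kinds of representations in multiple source domain adaptation.

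## 1 Introduction

A standard way to learn from several source domains is to map them to a latent space on which they have the same distribution, and to train one classifier there [7]. This approach is used in *multiple source domain adaptation* (MSDA), where unlabeled target data are available, and in *domain generalization* (DG), where they are not.

Phung et al. [14] organize these methods around two kinds of *domain-invariant (DI) representations*. A *general* DI representation minimizes the source loss, and in MSDA it also matches the target to the source mixture. A *compressed* DI representation must give every available domain the same latent distribution. Their analysis assigns compression a cost and a benefit. The cost is a possible increase in loss. The proposed benefit is a less diverse latent space, on which empirical loss minimization works better. Their Theorem 7 supports this benefit, but only for a classifier chosen independently of the sample.

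We ask two questions: (1) how large must the latent space of a nearly optimal DI representation be, and (2) can the generalization bound be improved to cover a trained classifier? Our contributions are as follows.

- In Section 2.2, we construct domains on which $n<C$ alignment constraints multiply the number of necessary latent values by $\Omega(1/\epsilon)^{n/2}$. The proof is in Appendix A.
- In the same section, we show that a factor $O(1/\epsilon)^{n/2}$ suffices for every bounded loss, with exact alignment. Appendix B contains the proof.
- In Section 2.3, we give domains on which *every* nearly optimal, nearly compressed representation has a constant generalization gap at sample sizes exponential in $K$. A general DI representation of the same domains needs $O(C)$ samples. The proof is in Appendix C.
- In Section 3, we give an example with small explicit constants in which even a fixed fraction of the label information requires a very large latent space.

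The closest earlier size bounds either grow with the input space [15] or are exponential in the number of classes [9, 12]. Our upper bound is independent of the input space and linear in the number of classes. The earlier lower bound [17] comes from label noise. Ours holds with noiseless labels and is caused entirely by alignment.

## 2 Main Theory

### 2.1 Notations

We follow the setting of [14]. There are $C\ge2$ classes, and $\mathcal Y_\Delta$ is the simplex of predictions. The source domains $\mathbb D^{S,i}=(\mathbb P^{S,i},f^{S,i})$, $i\in[K]$, have weights $\pi_i>0$. Their mixture $\mathbb D^\pi$ has data distribution $\mathbb P^\pi$ and labeling function $f^\pi(x)=\Pr(Y=\cdot\mid X=x)$. The target data distribution is $\mathbb P^T$. Labels are *deterministic* if $Y$ is a function of $X$ under $\mathbb D^\pi$. All spaces are standard Borel and all maps are measurable. Data distributions are atomless, as they are when they have Lebesgue densities.

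For a loss $l:\mathcal Y_\Delta\times[C]\to[0,\infty]$, a feature map $g:\mathcal X\to\mathcal Z$ and a classifier $\hat h:\mathcal Z\to\mathcal Y_\Delta$, put
$$\mathcal L(\hat h,\mathbb D^\pi_g)=\mathbb E_{\mathbb D^\pi}\,l(\hat h(g(X)),Y),\qquad R(g)=\inf_{\hat h}\mathcal L(\hat h,\mathbb D_g^\pi).$$
Feature maps are unrestricted. Classifiers have infinite capacity, as in Theorems 5 and 6 of [14]. The *latent size* $|g|$ is the number of values that $g$ takes.

We write $\mathbb P_g=g_\#\mathbb P$ and $d_{1/2}(\mathbb P,\mathbb Q)=\big(2\int(\sqrt p-\sqrt q)^2\big)^{1/2}$. The cross-entropy loss is $-\log q_y$. For deterministic labels, the Hellinger loss of [14] is $4-4\sqrt{q_y}$. For vectors, $|\cdot|$ is the Euclidean norm.

### 2.2 Latent Size of the Two Types of Domain-Invariant Representations

We read Definitions 2 and 4 of [14] as minimization of $R(g)$ subject to the stated equalities. Each notion imposes some number $n$ of equalities between latent distributions.

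| Notion | Constraint | $n$ |
|---|---|---|
| General, DG | none | $0$ |
| General, MSDA | $\mathbb P^T_g=\mathbb P^\pi_g$ | $1$ |
| Compressed, DG | $\mathbb P^{S,1}_g=\dots=\mathbb P^{S,K}_g$ | $K-1$ |
| Compressed, MSDA | $\mathbb P^{S,1}_g=\dots=\mathbb P^{S,K}_g=\mathbb P^T_g$ | $K$ |

**Definition 1.** Fix one of these notions. A feature map is *aligned* if it satisfies the constraint. Let $R^*$ be the infimum of $R(g)$ over aligned maps. An aligned map is *$\epsilon$-optimal* if $R(g)\le R^*+\epsilon$.

The benchmark $R^*$ already includes the loss caused by alignment, so we are measuring a separate cost. When $n=0$ and labels are deterministic, the label itself is an optimal representation with at most $C$ values. Constraints change this.

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Fix a notion with $n\ge1$, and let $s=\min\{n,C-1\}$. There are domains with uniform weights and a common deterministic labeling function, and a loss with values in $[0,1]$, such that for every $0<\epsilon\le a$, every $\epsilon$-optimal map satisfies*
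$$|g|\ge C\,(a/\epsilon)^{s/2}.$$
*On the same domains, this also holds for cross-entropy. It holds for the Hellinger loss with $a/\sqrt{s+1}$ in place of $a$. The density ratios between the domains can be arbitrarily close to one.*

In the construction, the input contains both a label and a probability vector from which that label was drawn. Alignment forces the posterior of the label to equal the posterior mean of this vector. A feature map can then predict the label only by describing the vector, which has $s$ degrees of freedom.

No example with a bounded loss is substantially worse.

**Theorem 3.** *There is an absolute constant $A$ with the following property. Fix any notion, any domains, and any loss with values in $[0,1]$. Suppose that $f^\pi$ takes at most $m$ values. For every $0<\epsilon\le1$, there is an $\epsilon$-optimal map with*
$$|g|\le\min\left\{m\,(A/\epsilon)^{n/2},\ (A/\epsilon)^{(C-1)/2}\right\}.$$

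The second term follows from known polytope approximation [12] by merging latent values. The first term is our main upper bound, and its proof repartitions the input space. We keep a small subset of the predictions of a good aligned map. We then show by duality that all inputs can be reassigned to these predictions with exact alignment and almost no additional loss.

For deterministic labels we have $m\le C$, so the two theorems match. The worst-case latent size $M$ satisfies
$$\log M=\log C+\frac s2\log\frac1\epsilon+O(s),\qquad 0<\epsilon\le a,$$
uniformly in $C$, $K$ and $\epsilon$. When $C>K$, the four sizes are:

| | General | Compressed |
|---|---|---|
| DG | $\Theta(C)$ | $C\cdot\Theta(1/\epsilon)^{(K-1)/2}$ |
| MSDA | $C\cdot\Theta(1/\epsilon)^{1/2}$ | $C\cdot\Theta(1/\epsilon)^{K/2}$ |

For fixed $K$, these orders are also sharp for the Hellinger loss. They are not necessary for every loss. Under zero-one loss, replacing a representation by its predicted class preserves alignment and leaves at most $C$ values.

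### 2.3 Generalization Gap of Compressed Domain-Invariant Representations

Training aligns domains only approximately, so we now allow a positive discrepancy
$$\operatorname{disc}(g)=\frac1{K^2}\sum_{i,j=1}^K d_{1/2}\big(\mathbb P_g^{S,i},\mathbb P_g^{S,j}\big).$$
As in Theorem 7 of [14], the map $g$ is fixed, $S$ consists of $N$ independent examples from the source mixture, and $\mathcal L(\hat h,S)$ is the empirical loss.

**Theorem 4.** *Let $2\le K\le C$, and let $R^*$ refer to compressed DG representations. There are $K$ sources with uniform weights and a common deterministic labeling function, and a loss with values in $[0,1]$, for which the following holds. Let $0<\epsilon\le a$ and $N_\epsilon=C(a/\epsilon)^{(K-1)/2}$. Let $g$ be any feature map with*
$$R(g)\le R^*+\epsilon,\qquad \operatorname{disc}(g)\le\epsilon .$$

1. *The latent size satisfies $|g|\ge N_\epsilon$.*
2. *For every $N\le N_\epsilon$, every empirical loss minimizer $\hat h_S$ satisfies*
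$$\mathbb E\big[\mathcal L(\hat h_S,\mathbb D^\pi_g)-\mathcal L(\hat h_S,S)\big]\ge0.08 .$$

*On the same domains, a general DI representation $g_0$ satisfies*
$$\mathbb E\sup_{\hat h}\big|\mathcal L(\hat h,\mathbb D^\pi_{g_0})-\mathcal L(\hat h,S)\big|\le\tfrac12\sqrt{C/N}.$$

At fixed confidence, Theorem 7 of [14] gives a gap of $O(\sqrt{K/N})$ for a fixed classifier. Theorem 4 rules out the same conclusion for a trained classifier, even with an additional factor polynomial in $K$ and $C$. Already at the constant accuracy $\epsilon=a/4$, the gap persists up to $N=C\,2^{K-1}$.

Any single representation can be made to overfit by appending noise to it. Theorem 4 is stronger because no choice of a good compressed representation avoids the gap. It also covers penalized training: if $\lambda\ge2/\epsilon$, every $\epsilon$-minimizer of $R(g)+\lambda\operatorname{disc}(g)$ satisfies its hypotheses.

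*Remark.* The dependence on $K$ and $\epsilon$ is sharp here too. The map from Theorem 3 has expected uniform gap at most $\frac12\sqrt{C|g|/N}$, so $O(C^2(A/\epsilon)^{(K-1)/2})$ samples suffice. The second claim of Theorem 4 concerns unrestricted classifiers. A restricted family adapted to the latent geometry may need fewer samples, although the first claim still applies to it.

## 3 Example

We have not optimized the constant $a$. The following variant has small explicit constants, and shows that the latent space can be large well before the loss is nearly optimal. For cross-entropy, the hypothesis-aware divergence between classes in Theorem 6 of [14] is the mutual information $I(Z;Y)$, where $Z=g(X)$.

**Proposition 5.** *Let $K=C$ and $r\in[C]$. There are $K$ sources with deterministic labels, uniformly distributed under the mixture, such that some compressed DG map has $I(Z;Y)\ge\log(C/r)$, while every such map has*
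$$I(Z;Y)\le\frac{\log|g|}{r}.$$

For instance, take $K=C=100$ and $r=10$. A general representation keeps all the label information with $100$ values. A compressed representation can keep half of it, but needs at least $10^{10}$ values to do so. The proof is in Appendix C.

## 4 Related Works

*The cost of invariance* has mainly been measured in prediction loss. Zhao et al. [20] prove a trade-off for two domains, and Phung et al. [14] extend it to multiple sources and classes. Xian et al. [18] characterize the optimal error under demographic parity when group membership is observed. Nguyen et al. [13] study how additional domains reduce the available label information. These results concern the best attainable value, whereas we study the size needed to approach it. Our Lagrangian dual is of the type used in fair post-processing [4].

*Perfect privacy* imposes the same independence constraint as compression. For finite inputs, Rassouli and Gündüz [15] show that an optimal output alphabet need be no larger than the input alphabet. Zamani et al. [19] bound the utility of perfectly fair representations under an information-rate constraint.

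*Channel quantization* studies latent size without alignment. Tal [17] and Kartowsky and Tal [9] show that $M$ values lose $\Theta_C(M^{-2/(C-1)})$ mutual information in the worst case. Their problem is trivial for deterministic labels once $M\ge C$. Our lower bound uses the alignment constraints to recreate a noisy channel, and then applies a volume argument in the spirit of [17].

*Convex approximation* supplies the tools for the upper bound. The entropy exponent for convex bodies is due to Bronshtein [2]. Lemma 8 is a multiplicative version with an absolute constant in the base. It combines the point-plus-normal idea of Bronshtein and Ivanov [3], the coding of smooth functions of Kolmogorov and Tikhomirov [10], and Milman's ellipsoid [11]. Naszódi et al. [12] prove the analogous dimension dependence for vertex counts. Lemma 9 uses standard chaining, repeated halving as in [16], and a volume argument related to partial coloring [6, 8].

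## 5 Conclusion

With deterministic labels, each alignment constraint costs $\frac12\log_2(1/\epsilon)+O(1)$ latent bits in the worst case, until there are $C-1$ constraints. Compressed DI representations can therefore be exponentially larger than general ones, and an unrestricted classifier on them can need exponentially more data. A theorem showing that compression helps a trained classifier must assume more about the domains, the loss or the classifier family.

---

The appendices contain all proofs.

- Appendix A constructs the hard domains and proves Theorem 2.
- Appendix B proves Theorem 3.
- Appendix C proves Theorem 4 and Proposition 5.

## Appendix A: Latent Size's Lower Bound

### A.1 Domains and losses

Let $k=s+1$ and $G=\lfloor C/k\rfloor\ge C/(2k)$. Identify $Gk$ of the classes with pairs $(j,i)\in[G]\times[k]$. The other classes never occur. Define a distribution $\mu$ of $X=(J,I,U)$ as follows:

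- $U$ is uniform on $\{u\in\mathbb R^k:\sum_iu_i=1,\ \frac1{2k}\le u_i\le\frac3{2k}\}$.
- $\Pr(I=i\mid U)=U_i$.
- $J$ is uniform on $[G]$ and independent of $(I,U)$.

The label is $Y=(J,I)$. Note that $1\le k|U|^2\le5/4$. The signed measures
$$\nu_i=(\mathbf 1\{I=i\}-U_i)\,\mu,\qquad i\in[k],$$
have total mass zero and sum to zero. For any $0<\kappa\le1/4$, choose the domains below. Sources that are not specified equal $\mu$.

- *Compressed DG:* $\mathbb P^{S,i}=\mu+\kappa\nu_i$ for $i\le k$.
- *General MSDA,* where $k=2$: $\mathbb P^T=\mu+\kappa\nu_1$.
- *Compressed MSDA:* $\mathbb P^{S,i}=\mu+\kappa(\nu_i+\nu_k/s)$ for $i\le s$, and $\mathbb P^T=\mu+\kappa\nu_k$.

In each case $\mathbb P^\pi=\mu$, and all densities relative to $\mu$ lie in $[1-2\kappa,1+2\kappa]$. A map $g$ is aligned exactly when $g_\#\nu_i=0$ for all $i$. With $Z=g(X)$ and $e_i$ the standard basis vectors, this says that
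$$\Delta(g):=\mathbb E\,\big\|\mathbb E[e_I-U\mid Z]\big\|_1=0.$$
In particular, $g^*(X)=(J,U)$ is aligned.

For a prediction $q$, let $\bar q_i=\sum_jq_{(j,i)}$ and $\chi_i=\min\{k\bar q_i,2\}$. Let $j_q(i)$ be the first maximizer of $q_{(j,i)}$ over $j$. Define
$$l_0(q,(j,i))=\frac{|\chi|^2}{k}-2\chi_i+\mathbf 1\{j\ne j_q(i)\}.$$
This is a clipped quadratic score for $i$ plus a zero-one loss for $j$. Since $|\chi|^2\le2k$, it lies in $[-4,3]$. Our bounded loss is $(l_0+4)/7$.

### A.2 Good representations reveal the hidden vector

**Lemma 6.** *Let $R(g)\le R^*+\epsilon$. Assume $\Delta(g)\le5\epsilon$ for the bounded loss, and $\Delta(g)=0$ for the other two losses. There are functions $\hat U(z)$ and $\hat J(z,i)$ with*
$$\mathbb E\|U-\hat U(Z)\|_1^2+\Pr\big(J\ne\hat J(Z,I)\big)\le\epsilon'.\tag{1}$$
*Here $\epsilon'=34\epsilon$ for the bounded and cross-entropy losses, and $\epsilon'=53\sqrt k\,\epsilon$ for the Hellinger loss.*

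*Proof.* Choose a classifier $q=\hat h(Z)$ with loss at most $R^*+2\epsilon\le R(g^*)+2\epsilon$. Put $\hat J(Z,i)=j_q(i)$, and let $F$ be the event $J\ne\hat J(Z,I)$.

*Bounded loss.* Since $\chi$ is a function of $Z$ with entries in $[0,2]$, we have $\mathbb E\chi_I\le\mathbb E\langle\chi,U\rangle+2\Delta(g)$. Completing the square gives, for every classifier,
$$\mathbb E\,l_0\ge-k\,\mathbb E|U|^2+\frac1k\mathbb E|\chi-kU|^2+\Pr(F)-4\Delta(g).\tag{2}$$
On $g^*$, the prediction $q_{(J,i)}=U_i$ attains $-k\,\mathbb E|U|^2$. Hence the two middle terms of (2) sum to at most $14\epsilon+20\epsilon$. Take $\hat U=\chi/k$ and use $\|\hat U-U\|_1^2\le|\chi-kU|^2/k$.

For the other two losses, we may assume that $q$ puts no mass on unused classes. Then $\bar q$ is a probability vector, and $q_{(J,I)}\le\bar q_I/2$ on $F$.

*Cross-entropy.* Alignment gives
$$\mathbb E[-\log q_Y]\ge\mathbb E H(U)+\mathbb E\,\mathrm{KL}(U\|\bar q)+(\log2)\Pr(F).$$
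The map $g^*$ attains $\mathbb EH(U)$. By Pinsker's inequality, $\hat U=\bar q$ makes the left side of (1) at most $4\epsilon$.

*Hellinger loss.* Put $D=\big|\sqrt{\bar q}-U/|U|\big|$, with square roots taken entrywise. Alignment and $4(1-2^{-1/2})\ge1$ give
$$\mathbb E[4-4\sqrt{q_Y}]\ge4-4\,\mathbb E|U|+2\,\mathbb E[|U|D^2]+\mathbb E[\sqrt{\bar q_I}\,\mathbf 1_F].$$
The map $g^*$ attains $4-4\,\mathbb E|U|$. Thus $\mathbb ED^2\le\sqrt k\,\epsilon$ and $\mathbb E[\sqrt{\bar q_I}\,\mathbf 1_F]\le2\epsilon$. For $\hat U=\sqrt{\bar q}/\|\sqrt{\bar q}\|_1$, we have
$$\|\hat U-U\|_1\le2|U|\sqrt k\,D\le\sqrt5\,D.$$

Call $i$ *light* if $\sqrt{\bar q_i}<1/(5\sqrt k)$. Since $U_i/|U|\ge2/(5\sqrt k)$, there are at most $25kD^2$ light indices. By alignment,
$$\Pr(I\text{ is light})=\mathbb E\sum_{i\text{ light}}U_i\le38\sqrt k\,\epsilon.$$
Also $\Pr(F,\ I\text{ is not light})\le10\sqrt k\,\epsilon$. The three contributions sum to $53\sqrt k\,\epsilon$. ∎

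**Lemma 7.** *If (1) holds with $\epsilon'\le1/100$, there is an event $\mathcal E$, determined by $X$, such that $\Pr(\mathcal E)\ge0.98$ and*
$$\Pr(Z=z,\ \mathcal E)\le(1760\sqrt{\epsilon'})^s/C\quad\text{for every }z.$$

*Proof.* The vector $(kU_i-1)_{i\le s}$ is uniform on
$$\Big\{\xi\in[-\tfrac12,\tfrac12]^s:\ \big|\textstyle\sum_i\xi_i\big|\le\tfrac12\Big\}.$$
This set has volume at least $1/s$, because a sum of $s$ independent uniform variables on $[-\frac12,\frac12]$ has a symmetric unimodal density on an interval of length $s$. Therefore, for every $u\in\mathbb R^k$ and $\rho>0$,
$$\Pr(\|U-u\|_1\le\rho)\le s\,\frac{(2k\rho)^s}{s!}\le(22\rho)^s.$$

Let $\mathcal E$ be the event that $J=\hat J(Z,I)$ and $\|U-\hat U(Z)\|_1\le10\sqrt{\epsilon'}$. Markov's inequality gives $\Pr(\mathcal E)\ge0.98$. On $\{Z=z\}\cap\mathcal E$, the variable $J$ lies in a fixed set of at most $k$ values, and $U$ lies in a fixed $\ell_1$ ball. These variables are independent, so the probability is at most $(k/G)(220\sqrt{\epsilon'})^s$. Finally, $k/G\le2k^2/C\le8^s/C$. ∎

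**Proof of Theorem 2.** Take $a=10^{-12}$ and $N_\epsilon=C(a/\epsilon)^{s/2}$, replacing $a$ by $a/\sqrt k$ for the Hellinger loss. In the stated range of $\epsilon$, Lemmas 6 and 7 give
$$\Pr(\mathcal E)\ge0.98,\qquad \Pr(Z=z,\ \mathcal E)\le\frac1{25N_\epsilon}\quad\text{for all }z.\tag{3}$$
If $|g|$ is finite, summing over $z$ gives $|g|\ge N_\epsilon$. ∎

## Appendix B: Latent Size's Upper Bound

Symbols introduced in this appendix are local to it. The constants $A_1,A_2,\dots\ge1$ and all constants in $O(\cdot)$ are absolute. We write $B$ for the Euclidean unit ball, $Q^\circ$ for the polar of $Q$, and $\sigma_Q(\xi)=\sup_{q\in Q}\langle q,\xi\rangle$ for its support function.

Besides textbook convexity, we use four published results.

- **(F1)** [5] Given finitely many finite atomless signed measures, the set of their joint values on measurable partitions with a fixed number of parts is compact and convex.
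- **(F2)** [11] There is an absolute $\beta$ such that every convex body $\Lambda\subset\mathbb R^n$ with centroid $0$ has an invertible linear image $T\Lambda$ for which both $T\Lambda$ and $(T\Lambda)^\circ$ are covered by $e^{\beta n}$ unit balls.
- **(F3)** [1] There is an absolute $c>0$ such that $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\ge c^j/j!$ for every symmetric convex body $W\subset\mathbb R^j$.
- **(F4)** [12] If a convex body $L\subset\mathbb R^d$ has centroid $0$ and $0<\eta<1/2$, some polytope $P$ with at most $e^{O(d)}\eta^{-(d-1)/2}$ vertices satisfies $(1-\eta)L\subset P\subset L$.

### B.1 Normal form

Let $\mu=\mathbb P^\pi$ in DG and $\mu=(\mathbb P^\pi+\mathbb P^T)/2$ in MSDA. Alignment means $g_\#\nu_j=0$ for $n$ signed measures $\nu_j\ll\mu$ of total mass zero. Put
$$t=\frac{d\mathbb P^\pi}{d\mu},\qquad v=\Big(\frac{d\nu_j}{d\mu}\Big)_{j\le n}.$$
All integrals below are with respect to $\mu$. Thus $t\ge0$, $\int t=1$ and $\int v=0$. Let $\tau(x)\in[m]$ index the value of $f^\pi(x)$.

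We may discard linearly dependent constraints. If none remain, $g=\tau$ is optimal. Otherwise, John's theorem lets us change the basis of the constraints so that
$$|\lambda|\le\int|\langle\lambda,v\rangle|\le\sqrt n\,|\lambda|\qquad(\lambda\in\mathbb R^n).$$
With $r=n^{-3/2}$, it follows that $\int r|v|\le1$.

A prediction $q$ has a *reward vector* $\alpha\in[1,2]^m$. Its entry $\alpha(c)$ is $2$ minus the expected loss of $q$ under the $c$-th value of $f^\pi$.

Start with an aligned map and a classifier of loss at most $R^*+\epsilon/4$. Merge latent values whose reward vectors lie in the same cell of a grid of mesh $\epsilon/4$, and keep one prediction for each cell. Merging preserves alignment. We obtain a finite partition $(X_i)_{i\le N_0}$ and reward vectors $\alpha_i$ such that
$$\int_{X_i}v=0,\qquad V_0:=\sum_i\int_{X_i}t\,\alpha_i(\tau)\ge2-R^*-\epsilon/2.\tag{4}$$
Define
$$\omega_i=\int_{X_i}(t+r|v|),\qquad b_i=\int_{X_i}\big(t\,\alpha_i(\tau)+r|v|\big).$$
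Then $\sum_i\omega_i\le2$ and $\omega_i\le b_i\le2\omega_i$. Cells with $\omega_i=0$ contribute to none of our integrals, and we omit them.

Call a tuple $(Q_1,\dots,Q_m)$ of convex bodies in $\mathbb R^{1+n}$ *admissible* if some convex body $\Lambda\subset\mathbb R^n$ contains a ball of radius $r$ and satisfies
$$\int\sigma_\Lambda(v)\le2,\qquad[-1,1]\times\Lambda\subset Q_c\subset[-1,2]\times\Lambda\quad(c\in[m]).$$
Let $\Theta\subset\mathbb R^{N_0}$ consist of the vectors
$$\theta_i=\int_{X_i}\sigma_{Q_\tau}(t,v)$$
arising from admissible tuples. Minkowski averages preserve admissibility, so $\Theta$ is convex.

By (4), translating $\Lambda$ and all the $Q_c$ by the same vector in $\mathbb R^n$ leaves $\theta$ unchanged. We may therefore represent each $\theta$ with the centroid of $\Lambda$ at $0$. In this position,
$$\frac{2r}{n+1}B\subset\Lambda\subset4B.\tag{5}$$
The first inclusion holds because every width of $\Lambda$ is at least $2r$ and $-\Lambda\subset n\Lambda$. For the second, each $\lambda\in\Lambda$ satisfies $|\lambda|\le2\int\langle\lambda,v\rangle_+\le2\int\sigma_\Lambda(v)\le4$. Consequently,
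$$0\le\theta_i\le4n^{3/2}\omega_i,\qquad\sum_i\theta_i\le4.\tag{6}$$

### B.2 A multiplicative entropy bound

**Lemma 8.** *For $0<u\le1/2$, there is $\Theta_u\subset\Theta$ with $\log|\Theta_u|\le m(A_1/u)^{n/2}$ such that every $\theta\in\Theta$ has some $\theta'\in\Theta_u$ with $|\theta_i-\theta_i'|\le u\theta_i$ for all $i$.*

*Proof.* We assign a finite record to every centered admissible tuple. Tuples with the same record will have support functions within a factor $1\pm u$.

*Step 1: position.* Take $T$ from (F2). A convex set containing $0$ and covered by $e^{\beta n}$ unit balls lies in $2e^{\beta n}B$. Together with (5), this gives $\|T\|,\|T^{-1}\|\le e^{O(n)}$.

Round the entries of $T$ to a fixed grid of mesh $e^{-O(n)}$, obtaining $T'$ with $\|T'T^{-1}-\mathrm{Id}\|\le1/2$. There are $e^{O(n^3)}$ possibilities for $T'$, and we record which one occurs. Both $T'\Lambda$ and its polar are covered by $e^{\beta n}$ balls of radius $2$.

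We now treat each $Q=\operatorname{diag}(1,T')Q_c$ separately. A common invertible linear map does not affect multiplicative comparisons of support functions. We have
$$Q\subset[-1,2]\times T'\Lambda,\qquad Q^\circ\subset[-1,1]\times(T'\Lambda)^\circ .$$
Hence $Q+Q^\circ$ is covered by $e^{2\beta n}$ balls of radius $5$, and it lies in $10e^{2\beta n}B$.

*Step 2: smoothing.* Consider the Moreau envelope
$$E_Q(z)=\min_\xi\left\{\tfrac12\sigma_Q(\xi)^2+\tfrac12|z-\xi|^2\right\}.$$
It is positively homogeneous of degree two, and its gradient is $1$-Lipschitz.

For each $\xi$ with $\sigma_Q(\xi)=1$, choose $\xi^*\in Q$ with $\langle\xi,\xi^*\rangle=1$. Then $\xi^*$ is a subgradient of $\sigma_Q^2/2$ at $\xi$, so
$$E_Q(\xi+\xi^*)=\tfrac12+\tfrac12|\xi^*|^2.$$
Let $\Sigma$ be the set of these points $\xi+\xi^*$. It lies in $Q+Q^\circ$, and its points have norm at least $2$.

Suppose that another body $\tilde Q$ containing $0$ has $E_{\tilde Q}\ge E_Q-\eta$ on $\Sigma$. Testing the minimum defining $E_{\tilde Q}(\xi+\xi^*)$ at $\xi$ gives $\sigma_{\tilde Q}(\xi)^2\ge1-2\eta$. By homogeneity,
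$$\sigma_{\tilde Q}\ge(1-2\eta)\,\sigma_Q\quad\text{everywhere}.\tag{7}$$

*Step 3: reduction to $n$-dimensional disks.* Fix a maximal $\frac12$-separated subset of $\{2\le|z|\le10e^{2\beta n}\}$. It has $e^{O(n^2)}$ points. By Step 1 and a volume comparison, only $e^{O(n)}$ of them lie within $1/2$ of $\Sigma$. Record these points.

For each recorded point $p$, put
$$D_p=\{z':\langle z'-p,p\rangle=0,\ |z'-p|\le1\}.$$
If $|z-p|\le1/2$, then $\rho=\langle z,p\rangle/|p|^2$ lies in $[3/4,5/4]$ and $z/\rho\in D_p$. By homogeneity, two envelopes that differ by at most $\eta$ on all these disks differ by at most $2\eta$ on $\Sigma$.

*Step 4: coding on a disk.* Put $\delta=\sqrt{u/40}$. Fix a $\delta$-net of $D_p$ with at most $(3/\delta)^n$ points. Since the disk is connected, the net has a rooted spanning tree with edges of length at most $2\delta$.

At each net point, record the nearest multiple of $\delta^2$ to $E_Q$. Also record the nearest point to the gradient of $E_Q|_{D_p}$ in a fixed maximal $\delta$-separated subset of $\mathbb R^n$.

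At the root, the logarithm of the number of possibilities is $O(n^2+n\log(1/\delta))$. A child's recorded gradient is within $4\delta$ of its parent's, leaving at most $9^n$ possibilities. Its recorded value is within $6\delta^2$ of the linear prediction from the parent's record, leaving at most $13$ possibilities. The logarithm of the number of records for a disk is therefore at most $e^{O(n)}\delta^{-n}$.

By Taylor's formula, two envelopes with the same record differ by at most $5\delta^2$ on the disk. Step 3 and (7) then give $\sigma_{\tilde Q}\ge(1-u/2)\sigma_Q$. The same holds with the bodies exchanged, so $|\sigma_{\tilde Q}-\sigma_Q|\le u\sigma_Q$.

The logarithm of the number of complete records is at most
$$O(n^3)+m\,e^{O(n)}\delta^{-n}\le m(A_1/u)^{n/2}.$$
Choose one tuple for each record that occurs, and integrate over the cells $X_i$. ∎

### B.3 Selecting few cells

For $x\in\mathbb R^{N_0}$, define the seminorm
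$$\|x\|_*=\sup_{\theta\in\Theta}|\langle x,\theta\rangle|+|\langle x,b\rangle|.$$

**Lemma 9.** *For $0<\eta\le1$, there is $w\ge0$ with $\|w-\mathbf 1\|_*\le\eta$ and at most $m(A_2/\eta)^{n/2}$ nonzero entries.*

*Proof.* Independent sampling gives this bound for $n\ge5$. Smaller $n$ require a balancing argument.

**Case $n\ge5$.** Put $\Omega=\sum_i\omega_i$. Draw $M$ independent indices with probabilities $\omega_i/\Omega$. Let $w_i$ be the number of draws of $i$ multiplied by $\Omega/(M\omega_i)$, so that $\mathbb Ew=\mathbf 1$. For a finite set $\Gamma$ of vectors satisfying $|x_i|\le\gamma\omega_i$, Hoeffding's maximal inequality gives
$$\mathbb E\max_{x\in\Gamma}|\langle w-\mathbf 1,x\rangle|\le2\gamma\sqrt{2\log(2|\Gamma|)/M}.\tag{8}$$

Let $u_j=2^{-j}$ for $1\le j\le J$. For each $\theta$, choose $\theta^{(j)}\in\Theta_{u_j}$ by Lemma 8, and set $\theta^{(0)}=0$. Let $\Gamma_j$ be the set of increments $\theta^{(j)}-\theta^{(j-1)}$ that occur. By (6), their entries are bounded in absolute value by $12n^{3/2}u_j\omega_i$. Also $\log(2|\Gamma_j|)\le3m(A_1/u_j)^{n/2}$.

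Write $\Xi=\sup_\Theta|\langle w-\mathbf 1,\theta\rangle|$. The remainder satisfies
$$|\langle w-\mathbf 1,\theta-\theta^{(J)}\rangle|\le u_J\langle w+\mathbf 1,\theta\rangle\le u_J(8+\Xi).$$
Thus $\Xi\le16u_J+2\sum_j\max_{x\in\Gamma_j}|\langle w-\mathbf 1,x\rangle|$. Since $n\ge5$, we have $\sum_{j\le J}u_j^{1-n/4}\le7u_J^{1-n/4}$. Applying (8), and a variance bound for $\langle w,b\rangle$, gives
$$\mathbb E\|w-\mathbf 1\|_*\le16u_J+O(n^{3/2})\,u_J\sqrt{\frac{m(A_1/u_J)^{n/2}}M}+\frac4{\sqrt M}.$$
For $M=\lceil n^3m(A_1/u_J)^{n/2}\rceil$, this is $O(u_J)$. Choose $u_J$ comparable to a sufficiently small multiple of $\eta$, and absorb $n^3$ into $A_2^{n/2}$.

**Case $1\le n\le4$.** Put $p=2/n\in[1/2,2]$. By (6), $0\le\theta_i\le32b_i$. Products of vectors are taken entrywise.

*A balancing direction.* We claim that there is an absolute $c_0>0$ with the following property. For every $w\ge0$ and every set $\mathcal I$ of $j\ge1$ indices in its support, some $x$ supported on $\mathcal I$ satisfies
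$$\|x\|_\infty\le1,\qquad|x|^2\ge c_0j,\qquad\|wx\|_*\le A_3(m/j)^p\sum_{i\in\mathcal I}w_ib_i.\tag{9}$$

Let $\rho=\sum_{\mathcal I}w_ib_i$. Let $V\subset\mathbb R^{\mathcal I}$ be the closure of the set of restrictions of
$$w\big(\zeta\theta-(1-\zeta)\theta'+\zeta'b\big),\qquad\theta,\theta'\in\Theta,\quad\zeta\in[0,1],\quad\zeta'\in[-1,1].$$
Because $\Theta$ is convex, $V$ is convex and symmetric, and $\sigma_V(x)=\|wx\|_*$.

Apply Lemma 8 to $\theta,\theta'$, and round $\zeta,\zeta'$ to accuracy $u$. This covers $V$ by at most $\exp(m(A_4/u)^{n/2})$ balls of $\ell_1$ radius $100u\rho$. For $u>1/2$, one such ball suffices. Choose $u=A_4(m/j)^p$, so that at most $e^j$ balls are needed.

Let $B_1^j$ be the unit $\ell_1$ ball. The body $W=B_1^j+V/(100u\rho)$ has volume at most $(4e)^j/j!$. By (F3), $\operatorname{vol}(W^\circ)\ge(c/(4e))^j$. A Euclidean ball of radius $\sqrt{c_0j}$ has volume at most $(2\pi ec_0)^{j/2}$. For small enough $c_0$, some $x\in W^\circ$ therefore lies outside this ball. This $x$ satisfies (9).

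*Halving the support.* Suppose that $w\ge0$ has $k$ nonzero entries and $\|w-\mathbf 1\|_*\le1$. Suppose also that $\gamma:=A_5(m/k)^p\le1$, where $A_5$ is chosen below. Over $w'\ge0$ supported in the support of $w$, minimize
$$\Phi(w')=\|w'-w\|_*+\frac\gamma k\sum_i\min\{1,\sqrt{y_i}\},\qquad y_i=\frac{k\,w_i'b_i}{48}.$$
The minimum exists because $\|w'\|_*\ge\langle w',b\rangle$ and every $b_i$ is positive. At a minimizer,
$$\|w'-w\|_*\le\Phi(w)\le\gamma.$$
Hence $\langle w',b\rangle\le6$ and $\sum_iy_i\le k/8$. At most $k/4$ indices have $y_i>1/2$.

For an integer $d\ge1$, suppose that $j\ge1$ indices satisfy $2^{-d-1}<y_i\le2^{-d}$. Apply (9) to $w'$ and these indices. Both $w'(\mathbf 1+x)$ and $w'(\mathbf 1-x)$ are feasible, and the perturbed values of $y_i$ are at most $1$. Average $\Phi$ over these two points and use
$$\tfrac12\big(\sqrt{1+x_i}+\sqrt{1-x_i}\big)\le1-x_i^2/8.$$
Minimality of $w'$ gives
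$$\frac\gamma k\,2^{-(d+1)/2}\,\frac{c_0j}8\le A_3(m/j)^p\,\frac{48\cdot2^{-d}j}{k}.$$
Since $p\le2$ and $j\le k$,
$$(j/k)^2\le(j/k)^p\le\frac{384\sqrt2\,A_3}{c_0A_5}\,2^{-d/2}.$$
Choose $A_5$ so that this implies $j\le k\,2^{-d/4}/24$. Summing over $d$ shows that at most $k/4$ indices have $0<y_i\le1/2$. Thus $w'$ has at most $k/2$ nonzero entries.

*Iteration.* Start from $w=\mathbf 1$, and halve while the support exceeds $M=m(4A_5/\eta)^{n/2}$. Read backwards from any step, the support sizes exceed $M,2M,4M,\dots$. The accumulated error is therefore at most
$$\frac{A_5(m/M)^p}{1-2^{-p}}\le\eta.$$
This also verifies both hypotheses of every halving step. ∎

### B.4 Proof of Theorem 3

*The first bound.* Apply Lemma 9 with $\eta=\epsilon/2$, and let $\mathcal S$ be the support of $w$. It is nonempty because $\langle w,b\rangle\ge1-\eta>0$.

Consider all partitions $(X_i')_{i\in\mathcal S}$ of the whole input space, using the prediction with reward vector $\alpha_i$ on $X_i'$. By (F1), the possible joint values of the total reward and the vectors $\int_{X_i'}v$ form a compact convex set. The minimax theorem gives
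$$\max_{\int_{X_i'}v=0\ \forall i}\ \sum_{i\in\mathcal S}\int_{X_i'}t\,\alpha_i(\tau)=\inf_{(\lambda_i)}D(\lambda),\tag{10}$$
where
$$D(\lambda)=\int\max_{i\in\mathcal S}\big[t\,\alpha_i(\tau)+\langle\lambda_i,v\rangle\big].$$

We show that $D(\lambda)\ge V_0-\eta$ for every $\lambda$. Since $V_0\le2$, we may assume $D(\lambda)\le2$. Define
$$\Lambda=\operatorname{conv}\{\lambda_i:i\in\mathcal S\}+rB,\qquad Q_c=\operatorname{conv}\bigcup_{i\in\mathcal S}\big([-1,\alpha_i(c)]\times\{\lambda_i\}\big)+\big(\{0\}\times rB\big).$$
Because all rewards are at least $1$,
$$\int\sigma_\Lambda(v)\le D(\lambda)-1+\int r|v|\le2.$$
The tuple is therefore admissible. For $t\ge0$, its support functions are
$$\sigma_{Q_c}(t,v)=\max_{i\in\mathcal S}\big[t\,\alpha_i(c)+\langle\lambda_i,v\rangle\big]+r|v|.$$

Let $\theta\in\Theta$ be the associated vector. For $i\in\mathcal S$, choosing index $i$ in the maximum and using $\int_{X_i}v=0$ gives $\theta_i\ge b_i$. Consequently,
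$$D(\lambda)-V_0=\langle\mathbf 1,\theta-b\rangle\ge\langle w,\theta-b\rangle-\eta\ge-\eta.$$
By (10) and (4), some exactly aligned partition with at most $|\mathcal S|\le m(2A_2/\epsilon)^{n/2}$ parts has loss at most $R^*+\epsilon$.

*The second bound.* Let $L\subset[0,1]^C$ be the closed convex hull of the loss vectors $l(q,\cdot)$. If $L$ is a point, a constant map is optimal. Otherwise, apply (F4) with $\eta=\epsilon/4$ in the affine hull of $L$, centered at its centroid.

By Carathéodory's theorem, each vertex of the resulting polytope is within $\epsilon/4$, in maximum norm, of a convex combination of $C+1$ loss vectors. We obtain a list of at most $(A/\epsilon)^{(C-1)/2}$ predictions that contains an $\epsilon/2$-optimal prediction for every label distribution. Take an $\epsilon/2$-optimal aligned map, and replace each latent value by the best listed prediction for its label posterior. The new map is aligned and $\epsilon$-optimal. ∎

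## Appendix C: Generalization Gap and Example

**Proof of Theorem 4.** Use the compressed DG domains and the bounded loss of Appendix A with $k=K$, but now set $\kappa=K/3$. Since $U_i\le3/(2K)$, all densities are at least $1/2$. Neither the mixture nor the set of aligned maps depends on $\kappa$.

We have $\mathbb P_g^{S,i}-\mathbb P_g^\pi=(K/3)\,g_\#\nu_i$. Convexity and the inequality $\|\mathbb P-\mathbb Q\|_1\le\sqrt2\,d_{1/2}(\mathbb P,\mathbb Q)$ give
$$\Delta(g)=\frac3K\sum_i\|\mathbb P_g^{S,i}-\mathbb P_g^\pi\|_1\le3\sqrt2\,\operatorname{disc}(g)\le5\epsilon.$$
Lemmas 6 and 7 apply, so (3) holds. This proves the first claim.

Call a sample point *isolated* if no other sample point has its latent value. Call it *good* if it lies in $\mathcal E$. Every nonisolated point belongs to one of three groups.

- Points that are not good. Their expected fraction is at most $0.02$.
- Good points sharing a latent value with another good point. By (3), their expected fraction is at most $N/(25N_\epsilon)\le0.04$.
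- Good points sharing a latent value only with points that are not good. These inject into the first group, so their expected fraction is at most $0.02$.

The expected fraction of isolated points is thus at least $0.92$.

At an isolated value, predicting the observed label with probability one gives $l_0=4/k-4\le-2$. At any other value, a prediction with uniform $\bar q$ gives $l_0\le0$. Hence every empirical minimizer has expected empirical $l_0$-loss at most $-1.84$.

By (2), every classifier has population $l_0$-loss at least $-5/4-20\epsilon\ge-1.26$. After rescaling to $[0,1]$, the expected gap is at least $0.58/7>0.08$.

Finally, suppose that $(Z,Y)$ takes at most $M$ values. The uniform gap is at most the total variation distance between its empirical and true distributions. If the true probabilities are $p_1,\dots,p_M$, this distance has expectation at most
$$\frac12\sum_j\sqrt{p_j/N}\le\frac12\sqrt{M/N}.$$
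The map $g_0(X)=Y$ minimizes $R$, so it is a general DI representation, and it has $M\le C$. For an arbitrary finite map, $M\le C|g|$, which gives the bound in the remark of Section 2.3. ∎

**Proof of Proposition 5.** Let $Y_1,\dots,Y_r$ be independent and uniform on $[C]$, and let $U$ be their empirical distribution. Choose $T$ independently and uniformly from $[r]$, and set $Y=Y_T$. The input consists of $(Y_1,\dots,Y_r,T)$ and an independent uniform real coordinate, which makes its law $\mu$ atomless. Give equal weights to the sources
$$\mathbb P^{S,i}=\Big(1+\tfrac12\big(\mathbf 1\{Y=i\}-U_i\big)\Big)\mu,\qquad i\in[C].$$
Their mixture is $\mu$. A map is aligned exactly when
$$\Pr(Y=\cdot\mid Z)=\mathbb E[U\mid Z]=\frac1r\sum_{j=1}^r\Pr(Y_j=\cdot\mid Z).$$

The map $Z=U$ satisfies this condition and has $H(Y\mid Z)\le\log r$. For any aligned map, concavity and subadditivity of entropy give
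$$H(Y\mid Z)\ge\frac1r\sum_jH(Y_j\mid Z)\ge\frac1rH(Y_1,\dots,Y_r\mid Z)\ge\log C-\frac{\log|g|}r.$$
Since $H(Y)=\log C$, both claims follow. ∎
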